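# How Many Examples Must Pick-to-Learn Pick at Once? A Sharp Threshold for Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Pick-to-Learn (P2L) certifies a model through the number of examples it picks from a dataset of size $N$. Its authors observe that the picks need not come from a ranking, since more general *preferent* rules can select $R$ examples at a time. We determine when this freedom yields a bounded number of picks on linearly separable data in $\mathbb R^d$, $d\ge2$, without pretraining. If $R\ge d$, then $2d+1$ picks suffice and the risk bound is of order $d/N$. If $R\le d-1$, then for every deterministic inner algorithm, every deterministic rule and every $N$, some separable distribution forces a risk bound of at least $1/(2\ln N)-d/N$ with high probability. This holds even with nonlinear classifiers. Randomization does not move the threshold. Below it, for fixed $d$, the best worst-case expected number of picks is $\Theta(\log N)$ with linear classifiers and $\Omega(\log N/\log\log N)$ with arbitrary ones. For rules that must also be non-associative, the threshold is $d$ or $d+1$. The hard datasets conceal their separating hyperplane by nested secret sharing.

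## 1 Introduction

Sample compression allows the same data to be used for training a model and for certifying it. The meta-algorithm P2L (Paccagnan et al., 2023) makes this possible for any learner. It repeatedly adds the worst remaining example to a training set $T$ and retrains, until all remaining examples are handled correctly. The theory of (Campi & Garatti, 2023) then turns $|T|$ into a bound on the risk. For general preferent compressions that conversion is tight (Paccagnan & Tirlea, 2026), so it is natural to ask how small $|T|$ can be made.

Appendix A.4 of (Paccagnan et al., 2023) suggests a way to reduce it. A preferent rule that selects one example is shown there to be the maximum of a total order, whereas rules that select several examples need not come from an order. Such a rule may choose its examples jointly, after inspecting the whole dataset. It could be that pairs already give all the available power, or that a large selection can always be replaced by a bounded number of smaller, adaptively chosen ones.

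We show that both possibilities fail for linear classification. The table gives, for fixed $d\ge2$, the best achievable expected value of $|T|$ in the worst case over separable distributions on $\mathbb R^d$.

| Examples per iteration | Deterministic, any classifiers | Randomized, linear classifiers | Randomized, any classifiers |
|---|---|---|---|
| $R\ge d$ | $\le 2d+1$ | $\le 2d+1$ | $\le 2d+1$ |
| $R\le d-1$ | $\Omega(N/\log N)$ | $\Theta(\log N)$ | $\Omega(\log N/\log\log N)$ and $O(\log N)$ |

For deterministic P2L, allowing one example fewer per iteration thus raises the sample size needed to certify risk $\varepsilon$ from $O(d/\varepsilon)$ to $e^{\Omega(1/\varepsilon)}$.

The closest earlier result is that of (Kane et al., 2019): two parties must exchange $\tilde\Omega(\log(1/\varepsilon))$ examples to learn a halfplane. Two parties can find a maximum by exchanging one example each, so this implies that deterministic P2L with $R=1$ has unbounded size in the plane. The argument stops at $R=1$, as our upper bound for $d=R=2$ shows. Recent lower bounds for general stable (that is, preferent) compression concern specially constructed classes (Hanneke & Shaeiri, 2026a). They do not apply to halfspaces, which have a stable compression of size $d+1$ (Bousquet et al., 2020). To our knowledge, no separation between consecutive values of $R\ge2$ was known.

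Our construction combines existing ideas. Nested convex curves appear in two-party lower bounds (Chan & Chen, 2007; Assadi et al., 2019; Kane et al., 2019). We couple many such curves through a real-valued version of the secret sharing scheme of (Shamir, 1979). The result resembles multiparty pointer jumping on a tree (Viola & Wigderson, 2009). Hiding information from every small set of examples, followed by a union bound, is also used in (Hanneke & Shaeiri, 2026b) for a different problem. The logarithmic upper bound adapts the reweighting methods of (Clarkson, 1995; Balcan et al., 2012; Kane et al., 2019).

**Structure of the paper.** Sections 2 and 3 set up the model, Section 4 states the results, and Section 5 constructs the hard datasets. Section 6 discusses limitations. Lower bounds are proved in Appendix A and upper bounds in Appendix B.

## 2 Mathematical Preliminaries

Fix $d\ge2$. An example is a pair $z=(x,y)\in\mathbb R^d\times\{-1,+1\}$. Datasets are finite multisets, and $\cup,\setminus,\subseteq,|\cdot|$ count multiplicities. We write $[n]=\{1,\dots,n\}$ and assume that all random quantities are measurable.

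A hypothesis $h$ is any object equipped with a classifier $x\mapsto h(x)\in\{-1,+1\}$. It may store other information too, such as the history of the algorithm. Its *risk* is the probability that it misclassifies a fresh example. A classifier is *linear* if $h(x)A(x)\ge0$ for all $x$, for some affine function $A\not\equiv0$. Labels on the boundary are thus unrestricted, and constant classifiers are linear. A dataset, or a distribution, is *separable* if some affine $A$ has $yA(x)>0$ on all, or almost all, of its examples.

A *compression function* $c$ maps each multiset $U$ to some $c(U)\subseteq U$. It is *preferent* if
$$c(U)\subseteq V\subseteq U\implies c(V)=c(U).$$
It is *non-associative* if $c(U\cup\{z_i\})=c(U)$ for all $i\in[p]$ implies $c(U\cup\{z_1,\dots,z_p\})=c(U)$.

For $\delta\in(0,1)$ and $k<N$, let $\varepsilon(k,\delta)$ be the root in $(0,1)$ of
$$\binom Nk(1-\varepsilon)^{N-k}=\frac\delta N\sum_{n=k}^{N-1}\binom nk(1-\varepsilon)^{n-k},$$
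and let $\varepsilon(N,\delta)=1$.

**Theorem 2.1** (Campi & Garatti, 2023, Theorem 4). *Let $c$ be preferent, let $D$ consist of $N$ i.i.d. examples, and let $z$ be a fresh example. With probability at least $1-\delta$,*
$$\mathbb P\{c(c(D)\cup\{z\})\ne c(D)\mid D\}\le\varepsilon(|c(D)|,\delta).$$

The same paper shows that $\varepsilon(k,\delta)=O((k+1+\ln(1/\delta))/N)$. Also $\varepsilon(k,\delta)\ge k/N$, because for $\varepsilon\le k/N$ no term of the sum exceeds the left-hand side. The bound used in (Paccagnan et al., 2023) is likewise at least $k/N$.

## 3 The Meta-Algorithm P2L with $R$ Picks at a Time

We formalize the generalization suggested in (Paccagnan et al., 2023, Appendix A.4) as follows.

**Definition 3.1** ($R$-rule). An $R$-rule assigns to every hypothesis $h$ a preferent compression function $w_h$ with two properties:

1. $|w_h(U)|\le R$ for every $U$.
2. $w_h(U)=\emptyset$ if and only if $h$ classifies all of $U$ correctly.

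The rule is non-associative if every $w_h$ is.

The original proposal also asks for non-associativity. That property is not needed to bound the risk, and our lower bounds hold with or without it. The other ingredients are an initial hypothesis $h_0$ and an arbitrary inner algorithm $L$.

> **Algorithm 1: P2L with an $R$-rule**
> 1. Set $T=\emptyset$, $h=h_0$, $j=0$.
> 2. While $w_h(D\setminus T)\neq\emptyset$: increase $j$ by one, set $B_j=w_h(D\setminus T)$, add $B_j$ to $T$, and set $h=L(B_1,\dots,B_j)$.
> 3. Return $(h,T)$.

We call $B_j$ the $j$-th *batch*, and its elements *picks*.

**Example 3.2** (Ranking examples). Selecting the largest misclassified example under an $h$-dependent total order is a non-associative 1-rule. This is the original P2L. The variant that adds several top-ranked examples before retraining is also covered by $R=1$, whatever their number: pick them one at a time and postpone the update.

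**Example 3.3** (Ranking subsets). For each $h$, totally order the multisets of size at most $R$ that contain a misclassified example. Let $w_h(U)$ be the largest one contained in $U$, or $\emptyset$ if there is none. This is an $R$-rule.

The triple $(h_0,L,w)$ may depend on $d$ and on the nominal sample size $N$, but not on the data or their distribution. In *randomized* P2L it may also depend on an independent random seed. In addition, each example then carries an independent uniform tag in $[0,1]$, which $L$ and $w$ can read.

**Proposition 3.4.** *On $N$ i.i.d. examples, with probability at least $1-\delta$, the hypothesis returned by Algorithm 1 has risk at most $\varepsilon(|T|,\delta)$.*

## 4 The Threshold and Main Results

**Theorem 4.1** (At the threshold). *There is a deterministic P2L with a $d$-rule and linear classifiers that has $|T|\le2d+1$ on every separable dataset. There is also one with a non-associative $(d+1)$-rule that has $|T|\le2d+3$ on every separable dataset.*

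**Theorem 4.2** (Below the threshold). *Let $R\le d-1$ and $N\ge2$. For every deterministic P2L with an $R$-rule and arbitrary classifiers, there is a finitely supported separable distribution such that, on $N$ i.i.d. examples,*
$$\mathbb P\Big\{|T|\ge\frac{N}{2\ln N}-d\Big\}\ge1-\frac1N .$$

**Theorem 4.3** (Below the threshold, with randomization). *Let $R\le d-1$, and let the dataset consist of $N$ i.i.d. examples.*

*(a) If $N$ is large enough in terms of $d$, then for every randomized P2L with an $R$-rule there is a finitely supported separable distribution on which*
$$\mathbb P\Big\{|T|\ge\frac{\ln N}{4\ln\ln N}\Big\}\ge\frac13 .$$

*(b) If $N\ge(4d)^{12}$, then for every randomized P2L with an $R$-rule and linear classifiers there is such a distribution on which*
$$\mathbb P\Big\{|T|\ge\frac{d\ln N}{24\ln(4d)}\Big\}\ge\frac13 .$$

*(c) For $N\ge2$, some randomized P2L with a 1-rule and linear classifiers has $\mathbb E|T|=O(d^3\ln d\,\ln N)$ for every separable distribution.*

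Taking $d=R+1$ shows that preferent rules form a strict hierarchy: $(R+1)$-rules achieve bounded compression on a problem where $R$-rules cannot. Below the threshold, by contrast, parts (b) and (c) show that for linear classifiers the best $(d-1)$-rule has the same order of growth in $N$ as a randomized ranking.

Theorem 4.2 also quantifies the conservatism of P2L. Suppose $L$ returns a halfspace consistent with $T$, as a hard-margin SVM does. The final halfspace is then consistent with all of $D$, so its risk is $O(d\log N/N)$ with high probability (Blumer et al., 1989). Yet its certificate can be $\Omega(1/\log N)$, under any deterministic rule with $R<d$.

## 5 A Dataset That Hides Its Separator

The examples come in $M$ groups, and each group has one example for every leaf of a tree. The separator corresponds to a secret path in the tree. At each node, the next step of the path is shared among the groups so that any $d-1$ of them reveal almost nothing about it. A rule sees all the groups, but preference forces it to give the same answer when the groups it does not pick from are deleted. It therefore cannot follow the path quickly.

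**Parameters.** Fix a depth $m\ge1$. There are two versions of the construction.

- *General version.* Let $M=2dm$. For $i\in[M]$, draw $\sigma_i$ uniformly from $\{-1,+1\}$ and $\beta_i$ uniformly from $[-1,1]$.
- *Linear version.* Let $M=d+1$, $\sigma_i=(-1)^i$ and $\beta_i=i^{d-1}$.

In both, set $q=50d\binom M{d-1}$ and $p_i(a)=\beta_ia+\sigma_ia^2$. For a small $\rho>0$, set $r_t=\rho^{4^t}$ for $t\ge0$, and $\mu=r_{m+1}$.

**The tree.** The nodes are the words $v$ over $[q]$ of length $|v|\le m$, and the leaves are those of length $m$. A node with letters $v(1),v(2),\dots$ has position $a_v=\sum_{t=1}^{|v|}v(t)\,r_t$.

Every node $v$ receives a polynomial $P_v$ of degree at most $d-2$, whose $d-1$ coefficients are uniform on $[-r_{|v|}^3,r_{|v|}^3]$. Every internal node also receives a *pointer* $v^+$, which is a uniformly random child. All these draws are independent. Following the pointers from the root gives the secret path $v_0,\dots,v_m$. Put
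$$\ell^*=v_m,\qquad a^*=a_{\ell^*},\qquad P^*=\sum_{t=0}^mP_{v_t}.$$

**The examples.** The *share* of group $i$ at node $v$ is
$$g_i(v)=\begin{cases}P_v(i)-\big(p_i(a_{v^+})-p_i(a_v)\big)&\text{if $v$ is internal},\\ P_v(i)-\sigma_i\mu&\text{if $v$ is a leaf}.\end{cases}$$
For a leaf $\ell$, let $G_i(\ell)$ be the sum of $g_i(v)$ over all prefixes $v$ of $\ell$, including the root and $\ell$ itself. Define
$$s_{i,\ell}=\beta_i+2\sigma_ia_\ell,\qquad b_{i,\ell}=G_i(\ell)-\sigma_ia_\ell^2,$$
$$x_{i,\ell}=(i,i^2,\dots,i^{d-2},\,s_{i,\ell},\,b_{i,\ell})\in\mathbb R^d,\qquad z_{i,\ell}=(x_{i,\ell},\sigma_i).$$
For $d=2$ only the last two coordinates are present.

**Proposition 5.1.** *If $\rho$ is small enough in terms of $d$ and $m$, the family $(z_{i,\ell})$ is always separable, and the following holds.*

*Take a random finite list of indices $(i,\ell)$, independent of the construction. Assume that, for each leaf $\ell$, the list contains all of $(1,\ell),\dots,(M,\ell)$ with probability at least $49/50$. Let $D$ be the corresponding multiset of examples. Run on $D$ any randomized P2L with an $R$-rule, where $R\le d-1$, and with linear classifiers in the linear version. Then*
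$$\mathbb P\{|T|\ge dm/4\}\ge1/3 .$$

## 6 Conclusions, Limitations and Future Research

P2L can compress all separable data in $\mathbb R^d$ to bounded size exactly when its preferent rule may select at least $d$ examples jointly. Neither a different inner algorithm nor randomization can compensate for a smaller selection.

**Scope of the lower bounds.** The hard distributions depend on the algorithm and on $N$, and their margins are very small. Small margins are necessary, because the perceptron needs $O(1/\gamma^2)$ picks at relative margin $\gamma$ (Novikoff, 1962). We also exclude pretraining. An SVM trained on half of the data and never updated leaves $O(d)$ expected picks in the other half, but this is essentially the test-set method.

**Remaining gaps.** We have not determined whether the threshold for non-associative rules is $d$ or $d+1$. We also leave open whether the factor $\ln N$ in Theorem 4.2 and the factor $\ln\ln N$ in Theorem 4.3(a) can be removed for all $R<d$.

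# Appendix

## A Proofs of the Lower Bounds

### A.1 Runs on sub-multisets

Whenever two runs are compared, they use the same seed and the examples keep their tags.

**Lemma A.1.** *Let the run on $D$ have batches $B_1,B_2,\dots$ and output $(h,T)$. If $B_1\cup\dots\cup B_j\subseteq D'\subseteq D$, then the run on $D'$ begins with $B_1,\dots,B_j$. If $T\subseteq D'\subseteq D$, it returns $(h,T)$.*

*Proof.* Suppose the first $n-1<j$ batches agree, and let $S$ be their union. The two runs then hold the same hypothesis, and $B_n\subseteq D'\setminus S\subseteq D\setminus S$. By preference the $n$-th batches agree. The same argument applies to the empty selection that ends the run. ∎

*Proof of Proposition 3.4.* Condition on the seed. By Lemma A.1, the map $c:D\mapsto T$ is preferent. Suppose $c(T\cup\{z\})=T$. By the lemma, the runs on $T\cup\{z\}$, on $T$ and on $D$ return the same $h$. The first of them stops with $w_h(\{z\})=\emptyset$, so $h$ classifies $z$ correctly. Hence every misclassified $z$ changes the compression, and Theorem 2.1 applies. ∎

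### A.2 Proof of Proposition 5.1

In this subsection, the constants in $O(\cdot)$ depend only on $d$ and $m$, and $\rho$ is sufficiently small. Almost surely the numbers $s_{i,\ell}$ are pairwise distinct, so every example has a well-defined index.

**Lemma A.2** (Separability). *The family $(z_{i,\ell})$ is separable.*

*Proof.* Write $P^*(i)=\sum_{k=0}^{d-2}\pi_ki^k$, and define the affine function
$$A^*(x)=\pi_0+\sum_{k=1}^{d-2}\pi_kx_k-a^*x_{d-1}-x_d .$$
The shares telescope along the secret path, which gives
$$G_i(\ell^*)=P^*(i)-p_i(a^*)-\sigma_i\mu .$$
Also $a^*s_{i,\ell}+b_{i,\ell}=p_i(a^*)-\sigma_i(a^*-a_\ell)^2+G_i(\ell)$. Therefore
$$\sigma_iA^*(x_{i,\ell})=\mu+(a^*-a_\ell)^2+\sigma_i\big(G_i(\ell^*)-G_i(\ell)\big).\tag{1}$$
For $\ell=\ell^*$ this equals $\mu>0$. Otherwise, let $t\ge1$ be the first position at which $\ell$ and $\ell^*$ differ. Then $|a^*-a_\ell|\ge r_t-O(r_{t+1})\ge r_t/2$. The last term of (1) involves only shares at depth at least $t$, so it is $O(r_t^3)$. Hence (1) is at least $r_t^2/4-O(r_t^3)>0$. ∎

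For $0\le t\le m$, let *block $t$* consist of the examples $z_{i,\ell}$ for which $v_t$ is a prefix of $\ell$. The blocks decrease with $t$. For $I\subseteq[M]$, let $D_{t,I}$ be obtained from $D$ by deleting all examples of block $t$ whose group is not in $I$.

Call a level $t<m$ *bad* if, for some $I$ of size $d-1$, the run on $D_{t,I}$ has an initial sequence of batches with at most $d-1$ picks in block $t$ and at least one pick in block $t+1$. Otherwise call it *good*.

**Lemma A.3** (Secrecy). *Each level is bad with probability at most $1/50$.*

*Proof.* Fix $t$, $I$ and a node $v$ of depth $t$. The event $\{v_t=v\}$ depends only on pointers above $v$. Condition on this event and on all the underlying independent draws except $(P_v,v^+)$. In particular, the index list, the seed and the tags are fixed.

For each child $u$ of $v$, let $Q_u$ be the polynomial of degree at most $d-2$ with
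$$Q_u(i)=p_i(a_u)-p_i(a_v)\qquad(i\in I).$$
It exists because $|I|=d-1$, and its coefficients are $O(r_{t+1})=O(r_t^4)$.

The multiset $D_{t,I}$ depends on $(P_v,v^+)$ only through the shares $g_i(v)=(P_v-Q_{v^+})(i)$, $i\in I$. Consider the longest initial sequence of batches in the run on $D_{t,I}$ with at most $d-1$ picks in block $t$. Those picks lie under at most $d-1$ children of $v$. This set of children is a function $S(P_v-Q_{v^+})$ of the polynomial $P_v-Q_{v^+}$. The set $I$ makes level $t$ bad only if $v^+$ belongs to it.

The coefficient vector of $P_v$ is uniform on a cube of side $2r_t^3$. For each $u$, the laws of $P_v-Q_u$ and $P_v$ are therefore within total variation distance $O(r_t)=O(\rho)$. Thus
$$\mathbb P\{v^+\in S(P_v-Q_{v^+})\}\le\frac1q\sum_u\mathbb P\{u\in S(P_v)\}+O(\rho)\le\frac{d-1}q+O(\rho).$$
A union bound over $I$ gives $\frac{d-1}{50d}+O(\rho)\le\frac1{50}$. ∎

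**Lemma A.4** (Reaching the last block is costly).
$$\mathbb P\{|T|<dm/4\text{ and $T$ meets block }m\}\le1/25 .$$

*Proof.* By Lemma A.3 and Markov's inequality, with probability at least $24/25$ there are at least $m/2$ good levels. Suppose this holds and $T$ meets block $m$. Let $j_t$ be the first iteration with a pick in block $t$, so that $j_0\le\dots\le j_m$.

We claim that, for a good level $t$, the batches $B_{j_t},\dots,B_{j_{t+1}}$ contain at least $d$ picks. Suppose not. Then $B_1,\dots,B_{j_{t+1}}$ contain at most $d-1$ picks in block $t$, and the groups of those picks lie in some $I$ of size $d-1$. The union of these batches is contained in $D_{t,I}$. By Lemma A.1, the run on $D_{t,I}$ begins with the same batches. They include a pick in block $t+1$, so level $t$ is bad, a contradiction.

A batch has at most $d-1$ picks, so the claim gives $j_t<j_{t+1}$ for every good $t$. Each iteration therefore belongs to at most two of the intervals $[j_t,j_{t+1}]$ with $t$ good. Summing the claim over the good levels yields $2|T|\ge dm/2$. ∎

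It remains to show that the algorithm cannot reliably stop without reaching block $m$. By (1), the examples of that block satisfy
$$s_{i,\ell^*}=\beta_i+2\sigma_ia^*,\qquad b_{i,\ell^*}=P^*(i)-a^*s_{i,\ell^*}-\sigma_i\mu.\tag{2}$$
Let $\tau$ be the constant coefficient of $P_{\ell^*}$. Given all other draws, $\tau$ is uniform on $[-r_m^3,r_m^3]$. It enters $P^*(i)$ additively, and it affects no example outside block $m$. Note that $\mu/r_m^3\le\rho$. Since the index list is independent of $\ell^*$, all of block $m$ is present in $D$ with probability at least $49/50$.

**Lemma A.5** (Stopping early is unreliable). *In both versions,*
$$\mathbb P\{|T|<dm/4\text{ and $T$ misses block }m\}\le3/5 .$$

*Proof.* Call this event $E$.

*General version.* Let $E_i$ be the event that $T$ misses both block $m$ and group $i$. Let $h^{(i)}$ be the hypothesis returned when both are deleted from $D$. On $E_i$, Lemma A.1 shows that the run on $D$ also returns $h^{(i)}$. If moreover $z_{i,\ell^*}\in D$, then this example is unpicked, so $h^{(i)}$ classifies it correctly.

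Condition on all draws except $(\sigma_i,\beta_i,\tau)$. This fixes $h^{(i)}$. By (2), the point $x_{i,\ell^*}$ is a fixed function of the pair
$$(\beta_i+2\sigma_ia^*,\ \tau-\sigma_i\mu).$$
For either value of $\sigma_i$, the law of this pair is within total variation distance $O(\rho)$ of the law of $(\beta_i,\tau)$. So $h^{(i)}(x_{i,\ell^*})=\sigma_i$ with probability at most $1/2+O(\rho)$, and
$$\mathbb P(E_i)\le\tfrac12+\tfrac1{50}+O(\rho).$$
On $E$ we have $|T|<M/8$, so at least $7M/8$ of the events $E_i$ occur. Hence $\mathbb P(E)\le\frac87(0.52+O(\rho))\le\frac35$.

*Linear version.* Let $h'$ be the hypothesis returned when block $m$ is deleted from $D$. If $T$ misses block $m$ and all of that block is in $D$, then $h'$ classifies the whole block correctly, again by Lemma A.1. Condition on all draws except $\tau$, which fixes $h'$. We show that $h'$ is correct on the whole block with probability $O(\rho)$.

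Write $x_{i,\ell^*}=(u_i,b_i)$ with $u_i\in\mathbb R^{d-1}$. The $u_i$ do not depend on $\tau$, and $u_i=(i,\dots,i^{d-1})+O(\rho)$. Any $d$ of the vectors $(1,i,\dots,i^{d-1})$ are linearly independent, and
$$\sum_{i=1}^{d+1}(-1)^i\binom d{i-1}(1,i,\dots,i^{d-1})=0 .$$
For small $\rho$, it follows that the $u_i$ affinely span $\mathbb R^{d-1}$ and that
$$\sum_i\alpha_i\sigma_i(1,u_i)=0\qquad\text{for some }\alpha_i=\tbinom d{i-1}+O(\rho)>0 .$$
By (2), $b_i=f(u_i)-\sigma_i\mu$ for an affine function $f$.

Let $A(u,b)=A_0(u)-\lambda b$ be a nonzero affine function witnessing that $h'$ is linear. The relation above cancels the affine function $A_0-\lambda f$, so
$$\sum_i\alpha_i\sigma_iA(u_i,b_i)=\lambda\mu\sum_i\alpha_i .$$
Suppose $h'$ is correct on the whole block. Then every term on the left is nonnegative. If $\lambda=0$, then $A_0$ vanishes at all the $u_i$, which forces $A\equiv0$. Hence $\lambda>0$, and the term $i=1$ gives
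$$|b_1-A_0(u_1)/\lambda|=O(\mu).$$
This confines $\tau$ to a fixed interval of length $O(\mu)$, an event of probability $O(\rho)$. Therefore $\mathbb P(E)\le\frac1{50}+O(\rho)\le\frac35$. ∎

Lemmas A.4 and A.5 give $\mathbb P\{|T|<dm/4\}\le16/25<2/3$. With Lemma A.2, this proves Proposition 5.1. ∎

### A.3 Proof of Theorem 4.2

Let $k=\lfloor N/(2\ln N)\rfloor$, and choose $m$ with $dm/4>k$. Apply the general version of Proposition 5.1 to the list that contains every index $N$ times. Some realization gives a separable multiset $\bar D$ on which P2L makes more than $k$ picks. Every example of $\bar D$ occurs in it at least $N$ times.

Let $S$ be the union of the longest initial sequence of batches of this run with $|S|\le k$. Then
$$|S|\ge k-R+1\ge\frac N{2\ln N}-d .$$
If $S$ is empty, the theorem is trivial. Otherwise, place the elements of $S$, with their repetitions, in $|S|$ slots. Let $D$ consist of $N$ independent uniform draws from these slots.

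We always have $D\subseteq\bar D$. Also $S\subseteq D$ unless some slot is never drawn, which has probability at most
$$|S|\,e^{-N/|S|}\le k/N^2\le1/N .$$
When $S\subseteq D\subseteq\bar D$, Lemma A.1 shows that the run on $D$ picks all of $S$. ∎

### A.4 Proof of Theorem 4.3(a) and (b)

Draw $N$ indices independently and uniformly. The assumption of Proposition 5.1 holds if
$$N\ge Mq^m\ln(50M).\tag{3}$$
Given the family $(z_{i,\ell})$, the dataset is an i.i.d. sample from the uniform distribution on it. By averaging, some fixed separable family satisfies $\mathbb P\{|T|\ge dm/4\}\ge1/3$. It remains to choose $m$.

For (a), use the general version with $m=\lceil\ln N/(d\ln\ln N)\rceil$. For fixed $d$ and large $N$, we have $M\le\ln N$ and $q\le100M^{d-1}$. The logarithm of the right-hand side of (3) is then at most $(\frac{d-1}d+o(1))\ln N$, so (3) holds.

For (b), use the linear version. Here $q=25d^2(d+1)$, and $M\ln(50M)\le q\le(4d)^3$. Let $X=\ln N/(3\ln(4d))\ge4$ and $m=\lfloor X\rfloor-1$. Then $N\ge q^{m+1}$, which gives (3), and $m\ge X/2$. ∎

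## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 4.1

For $\eta\in\{-1,+1\}$, call $U$ *$\eta$-separable* if some $\theta_0\in\mathbb R^d$ has $y(\theta_0\cdot x+\eta)>0$ on $U$. By perturbing and rescaling a separator, every separable dataset is $\eta$-separable for some $\eta$.

We handle strict inequalities and degeneracy by standard symbolic perturbation. Let $\mathbb F\supset\mathbb R$ be a real closed field containing a positive infinitesimal $e_z$ for each example $z$, and an element $\kappa_1>0$. We require that these be algebraically independent over $\mathbb R$ and that every $\kappa_1/e_z$ be infinitesimal. The real closure of a lexicographically ordered field of rational functions has these properties.

For $\kappa\in\{0,\kappa_1\}$, consider the program
$$\Pi(U):\quad\min_{(\theta,\xi)\in\mathbb F^{d+1}}\|\theta\|^2+\xi^2\quad\text{subject to}\quad y(\theta\cdot x+\eta)+\kappa\xi\ge e_z\ \text{ for all }z=(x,y)\in U .$$
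By Tarski's transfer principle, a feasible $\Pi(U)$ has a unique solution, characterized by the usual KKT conditions. Its *classifier* is $\operatorname{sign}(\theta\cdot x+\eta)$, with $\operatorname{sign}0=+1$. If the program is infeasible, or $\|\theta\|$ exceeds every real number, we use the constant classifier $\eta$ instead. These classifiers are linear, as one sees by replacing $\theta$ with its real standard part.

If $U$ is $\eta$-separable, then $(\theta_0,0)$ is feasible. The solution therefore has norm at most $\|\theta_0\|$, so $\kappa\xi<e_z$ for every $z$. Its classifier is thus correct on $U$.

We now give two selections for a hypothesis with constant classifier $\eta$. Each is preferent, and is empty exactly when all labels in $U$ equal $\eta$. On an $\eta$-separable $U$, each returns a $B$ such that $\Pi(B)$ and $\Pi(U)$ have the same solution.

*A selection of size $d$.* Take $\kappa=0$. Rank the multisets of size at most $d$ that contain a label $-\eta$ by the optimal value of $\Pi$. Put infeasible ones lowest, and break ties by a fixed order. Select the highest one contained in $U$, as in Example 3.3.

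Let $U$ be $\eta$-separable and contain a label $-\eta$. By the KKT conditions and Carathéodory's theorem for cones in $\mathbb F^d$, some $B\subseteq U$ with $|B|\le d$ has the same solution as $U$. That solution is nonzero, so $B$ contains a label $-\eta$. The selected multiset therefore has the same optimal value as $U$, and by uniqueness the same solution.

*A non-associative selection of size $d+1$.* Take $\kappa=\kappa_1$, so that $\Pi(U)$ is always feasible. The normals $(yx,\kappa)$ of distinct examples whose constraints are active at one point are linearly independent. Otherwise the numbers $e_z-y\eta$ would satisfy a nontrivial linear relation over $\mathbb R(\kappa_1)$. Hence the KKT multipliers of the distinct examples are unique, and at most $d+1$ of them are positive.

Let $w(U)$ contain one copy of each example with a positive multiplier. By the KKT conditions, $w(U)=B$ holds exactly when $B\subseteq U$, $w(B)=B$, and the solution of $\Pi(B)$ satisfies every constraint of $U$. This description gives both preference and non-associativity. Also $w(U)=\emptyset$ exactly when zero is feasible, that is, when all labels equal $\eta$.

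*The algorithm.* Use either selection, and let hypotheses record the iteration number.

1. Start with the constant classifier $+1$. Select $B_1$ with $\eta=+1$, and switch to the classifier of $\Pi(B_1)$.
2. Pick the lexicographically largest misclassified example, and switch to the constant classifier $-1$.
3. Select $B_3$ with $\eta=-1$, and switch to the classifier of $\Pi(B_3)$.

Any later iteration picks the lexicographically largest misclassified example and keeps the classifier. If $D$ is $(+1)$-separable, the run has at most one iteration. If $D$ is $(-1)$-separable, so is every sub-multiset, and the run has at most three. This gives the bounds $2d+1$ and $2d+3$. ∎

### B.2 Proof of Theorem 4.3(c)

We use two standard facts.

- *Nets* (Blumer et al., 1989). For $\epsilon\le1/2$ there is $n=O((d/\epsilon)\ln(1/\epsilon))$ such that, with probability at least $1-\epsilon/2$, $n$ independent draws from any distribution on $\mathbb R^d$ meet every halfspace of mass greater than $\epsilon/2$.
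- *Centerpoints* (Matoušek, 2002). Given $J$ points in $\mathbb R^{d+1}$, there is a point such that every closed halfspace containing it contains at least $J/(d+2)$ of them.

Set $\epsilon=1/(2(d+2))$, take the corresponding $n$, and let $J=\lceil6(d+2)\ln N\rceil$.

A 1-rule can draw a remaining example of label $y$ with probability proportional to any positive weight function $\omega$. To do so, decode each tag into independent standard exponential variables, one for each iteration. Use the constant classifier $-y$, and pick the misclassified example that minimizes its current exponential variable divided by its weight.

Say that an affine function $A$ *errs* on $(x,y)$ if $yA(x)\le0$. The algorithm has $J$ phases. In phase $j$, the weight of an example is $2^e$, where $e$ is the number of $A_1,\dots,A_{j-1}$ that err on it. Draw $n$ examples of each label, and let $A_j$ be an affine function that separates $T$. On nonseparable inputs, choose $A_j$ arbitrarily.

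After the last phase, let $\bar A$ be a centerpoint of the coefficient vectors of $A_1,\dots,A_J$. Keep the classifier $\operatorname{sign}\bar A$ from then on, and pick its remaining mistakes one at a time.

P2L stops early if it tries to draw from an exhausted label. This only shortens the run, so we analyze the process that skips such draws and continues. Successive weighted draws without replacement can be coupled to contain $n$ independent weighted draws. By the first fact, applied to each label, $A_j$ errs on at most an $\epsilon$ fraction of the remaining weight in conditional expectation. After $J$ phases, the expected total weight of the unpicked examples is therefore at most $N(1+\epsilon)^J$.

If $\operatorname{sign}\bar A$ misclassifies $(x,y)$, then the closed halfspace $\{A:yA(x)\le0\}$ contains $\bar A$. So at least $J/(d+2)$ of the $A_j$ err on this example, and its weight is at least $2^{J/(d+2)}$. The expected number of remaining mistakes is thus at most
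$$N\exp\Big(\frac{J}{d+2}\Big(\frac12-\ln2\Big)\Big)\le1 .$$
Hence $\mathbb E|T|\le2nJ+1=O(d^3\ln d\,\ln N)$. ∎
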